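\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vme}{v^{\text{\tiny\it ME}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A short proof of convergence for Monte Carlo approximation of group explainers by separating coalitions from features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Game-theoretic explanations of a Machine Learning (ML) model can be estimated by sampling a coalition together with a background observation. Kotsiopoulos, Miroshnikov, Filom and Ravi Kannan analyzed this method in three parallel theorems, covering linear game values, quotient game values and coalitional values. We give one short proof of all three, under the same hypotheses. Each Monte Carlo summand is the inner product of two independent random vectors, one determined by the coalition and the other by the features. Its mean and its moment bound then both follow from the product rule for expectations. The argument also lowers the constant in the moment bound from $2^p$ to the optimal $2^{p-1}$.
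\end{abstract}

{\small {\bf keywords}: ML interpretability, marginal game, coalitional values, Monte Carlo sampling}

\section{Introduction}

A common way to explain a prediction of an ML model is to treat the predictors as players and to score them with a game value, such as that of Shapley \cite{Shapley}. For a model $f$, predictors $X=(X_1,\dots,X_n)$ and an observation $x^*$, the marginal game is
\begin{equation}\label{game}
\vme(S):=\E[f(x^*_S,X_{-S})],\qquad S\subseteq N=\{1,\dots,n\}.
\end{equation}
A value of this game generally involves exponentially many expectations, so in practice it is estimated.

Kotsiopoulos, Miroshnikov, Filom and Ravi Kannan \cite{KMFR} study the estimator that draws one coalition and one background observation per iteration. Their main result has three versions: for linear game values, quotient game values and coalitional values \cite[Theorems 3.1--3.3]{KMFR}. Each states that, for almost every $x^*$, the sampled quantity is measurable, satisfies a $p$-th moment bound, and has the desired value as its mean. Its averages converge in probability, and they converge in $L^2$ at the rate $K^{-1/2}$ in the number $K$ of samples when $f$ is square integrable.

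The proof in \cite{KMFR} is elementary, and our aim is to make it shorter. It writes the value as an iterated integral whose inner measure changes with the coalition, transfers the inner integrals to a common measure, and exchanges the order of integration. Measurability and the moment bound are treated separately, and the argument is then adapted to each type of group explainer.

These steps can be replaced by a separation of variables. The sampled quantity is a finite sum $\Delta=\sum_S\xi_Su_S$, where $\xi_S\in\{-1,0,1\}$ depends only on the sampled coalition and $u_S$ depends only on the background observation. By independence,
\[
\E\Delta=\sum_S\E\xi_S\cdot\E u_S,\qquad
\E|\Delta|^p\le 2^{p-1}\sum_S\E|\xi_S|\cdot\E|u_S|^p .
\]
The first formula is the representation of the value, and the second gives the moment bound. This leads to the following results.
\begin{itemize}
\item[$(i)$] We prove the three theorems of \cite{KMFR} at once and in full, using no result of that paper; see Theorem \ref{main}.
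\item[$(ii)$] We halve the constant in the moment bound, which makes it optimal; see Remark \ref{sharp}.
\item[$(iii)$] The same proof applies to the two-step and accelerated Shapley algorithms of \cite{KMFR}; see Corollary \ref{general}.
\end{itemize}

\noindent{\bf Structure of the paper}. Section \ref{prelim} fixes the setting and discusses earlier work. Section \ref{mc} contains the theorem, its proof and its extension. The two textbook facts about sample means that we need are proved in Appendix \ref{app}.

\section{Preliminaries}\label{prelim}

\subsection{Notation and hypotheses}

Let $X$ be a random vector in $\R^n$ with law $P_X$; its coordinates may be dependent. We write $-S=N\setminus S$, and $(x^*_S,x_{-S})$ is the point that agrees with $x^*$ on $S$ and with $x$ elsewhere. As in \cite{KMFR}, set
\[
\tilde P_X:=2^{-n}\sum_{S\subseteq N}P_{X_S}\otimes P_{X_{-S}},
\]
where coordinates are restored to their natural order and the terms for $S=\varnothing$ and $S=N$ equal $P_X$. Throughout, $1\le p<\infty$. By $f\in L^p(\tilde P_X)$ we mean that $f:\R^n\to\R$ is any Borel function with $\int|f|^p\,d\tilde P_X<\infty$.

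We use two standard facts about a product $\mu_1\otimes\mu_2$ of probability measures \cite[\S 2.5]{Folland}.
\begin{itemize}
\item \emph{Tonelli's theorem.} If $F\ge0$ is measurable, then $y\mapsto\int F(y,z)\,\mu_2(dz)$ is measurable and its $\mu_1$-integral equals $\int F\,d(\mu_1\otimes\mu_2)$.
\item \emph{The product rule.} If $a\in L^1(\mu_1)$ and $b\in L^1(\mu_2)$, then $a(y)b(z)$ is integrable, with integral $\int a\,d\mu_1\cdot\int b\,d\mu_2$.
\end{itemize}

\subsection{Game values and group explainers}

A game is a real function $v$ on the subsets of $N$; we do not require $v(\varnothing)=0$. Let $\cP=\{S_1,\dots,S_m\}$ be a partition of $N$ into nonempty groups. Put $M=\{1,\dots,m\}$ and $Q_A=\bigcup_{\alpha\in A}S_\alpha$ for $A\subseteq M$. Each explainer in \cite[Theorems 3.1--3.3]{KMFR} is defined by a formula
\begin{equation}\label{value}
H[v]=\sum_{\lambda\in\Lambda}w(\lambda)\,\big[v(R_\lambda\cup B)-v(R_\lambda)\big],
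\end{equation}
with the data listed below. The last row records the family $\cC$ of coalitions that occur in \eqref{value}.

\begin{center}
\begin{tabular}{llll}
\toprule
 & Linear game value & Quotient game value & Coalitional value ($i\in S_j$)\\
\midrule
$H[v]$ & $h_i[N,v]$ & $h_j[M,v^{\cP}]$ & $g_i[N,v,\cP]$\\
$\lambda\in\Lambda$ & $S\subseteq N\setminus\{i\}$ & $A\subseteq M\setminus\{j\}$ & $(A,T)$: $A\subseteq M\setminus\{j\}$, $T\subseteq S_j\setminus\{i\}$\\
$w(\lambda)$ & $w_i(S,N)$ & $w_j(A,M)$ & $w^{(1)}_j(A,M)\,w^{(2)}_i(T,S_j)$\\
$R_\lambda$ & $S$ & $Q_A$ & $Q_A\cup T$\\
$B$ & $\{i\}$ & $S_j$ & $\{i\}$\\
$\cC$ & all $S\subseteq N$ & all $Q_A$, $A\subseteq M$ & all $Q_A\cup T$, $A\subseteq M\setminus\{j\}$, $T\subseteq S_j$\\
\bottomrule
\end{tabular}
\end{center}

The only assumption on each family of weights is that it is nonnegative and sums to one. Thus $w$ is a probability measure on the finite set $\Lambda$. The Shapley value belongs to the first case and the Owen value \cite{Owen} to the third. In every case $B$ is nonempty and disjoint from each $R_\lambda$. Moreover $R_\lambda$ determines $\lambda$, because the groups are nonempty and disjoint.

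\subsection{Relevant works}

Values given by expected marginal contributions are Weber's probabilistic values \cite{Weber}. For a fixed game, sampling estimators were analyzed by Castro, G\'omez and Tejada \cite{Castro} for the Shapley value, and by Saavedra-Nieves, Garc\'ia-Jurado and Fiestras-Janeiro \cite{Saavedra} for the Owen value. \v{S}trumbelj and Kononenko \cite{SK} sampled coalitions jointly with observations. The measure $\tilde P_X$, the algorithms for group explainers, and the theorem proved below come from \cite{KMFR}. We know of no other proof of its full statement.

The closest argument to ours is that of Merrick and Taly \cite[Proposition 1 and \S 4.3]{MT}. They express the marginal Shapley value as the mean of the Shapley values of single-reference games, and deduce by an iterated expectation that joint sampling is unbiased. The same use of linearity appears in \cite[\S 2.4]{SN} and \cite[\S 5]{CL}. Up to centering, our vector $(u_S)$ is their single-reference game, and our computation of the mean is a form of their observation. Their argument takes integrability for granted and does not give the moment bound.

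Encoding a sample by indicator coefficients is a classical device of survey sampling; see \cite{HT}. Our contribution is to combine these two known devices, so that one formula gives measurability, the moment bound and the mean for all three explainers.

\section{Monte Carlo sampling by separation of variables}\label{mc}

\subsection{Sampling for marginal linear, quotient and coalitional values}

\begin{definition}\label{def}
For $H$ as in \eqref{value} and $x^*\in\R^n$, set $\bar w:=\max_\lambda w(\lambda)$ and
\[
u_S(x):=f(x^*_S,x_{-S}),\qquad
\Delta(\lambda,x):=u_{R_\lambda\cup B}(x)-u_{R_\lambda}(x),\qquad
\nu^{(p)}_{x^*}:=\sum_{S\in\cC}\E|f(x^*_S,X_{-S})|^p .
\]
\end{definition}

In the three cases, $\nu^{(p)}_{x^*}$ is the quantity denoted in \cite{KMFR} by $\nu^{(p)}_{x^*}(f)$, $\nu^{(p)}_{x^*}(f,\cP)$ and $\nu^{(p)}_{x^*}(f,\cP,S_j)$, respectively. Likewise, $\Delta$ and $w\otimes P_X$ are the summand and the sampling measure used there. The next statement therefore contains \cite[Theorems 3.1--3.3]{KMFR}.

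\begin{theorem}\label{main}
Let $f\in L^p(\tilde P_X)$ and let $H$ be any of the three explainers \eqref{value}. Then $\nu^{(p)}_{x^*}<\infty$ for $P_X$-almost every $x^*$. At every $x^*$ with $\nu^{(p)}_{x^*}<\infty$ the following hold.
\begin{itemize}
\item[$(i)$] The map $\Delta$ is measurable on $\Lambda\times\R^n$, and
\begin{equation}\label{bound}
\int|\Delta|^p\,d(w\otimes P_X)\le 2^{p-1}\,\bar w\,\nu^{(p)}_{x^*}.
\end{equation}
\item[$(ii)$] The value $H[\vme]$ is well defined and equals $\int\Delta\,d(w\otimes P_X)$. For independent samples $(\lambda^{(k)},X^{(k)})$ from $w\otimes P_X$, the error
\[
\EE_K:=\frac1K\sum_{k=1}^K\Delta(\lambda^{(k)},X^{(k)})-H[\vme]
\]
tends to zero in $L^1(\PP)$, and hence in probability.
\end{itemize}
If $f\in L^2(\tilde P_X)$, then also $\|\EE_K\|_{L^2(\PP)}\le\big(2\bar w\,\nu^{(2)}_{x^*}\big)^{1/2}K^{-1/2}$ wherever $\nu^{(2)}_{x^*}<\infty$, which is $P_X$-almost everywhere.
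\end{theorem}

\begin{proof}
By Tonelli's theorem,
\begin{equation}\label{tonelli}
\int\nu^{(p)}_{x^*}\,P_X(dx^*)=\sum_{S\in\cC}\int|f|^p\,d(P_{X_S}\otimes P_{X_{-S}})\le 2^n\int|f|^p\,d\tilde P_X<\infty,
\end{equation}
so $\nu^{(p)}_{x^*}$ is finite almost everywhere. Fix an $x^*$ where it is finite. For $S\in\cC$ we then have $u_S\in L^p(P_X)\subseteq L^1(P_X)$. Hence its mean $\vme(S)$ exists, and $H[\vme]$ is well defined.

Put $\xi_S(\lambda):=\one\{S=R_\lambda\cup B\}-\one\{S=R_\lambda\}$, so that the bracket in \eqref{value} equals $\sum_{S\in\cC}\xi_S(\lambda)v(S)$. In the same way,
\begin{equation}\label{separate}
\Delta(\lambda,x)=\sum_{S\in\cC}\xi_S(\lambda)\,u_S(x),
\end{equation}
which is measurable. Take expectations with respect to $w\otimes P_X$. We have $\E|\xi_S|\le\bar w$, since $\xi_S(\lambda)\ne0$ forces $R_\lambda=S\setminus B$, and this determines $\lambda$. For each $\lambda$, two coefficients in \eqref{separate} are $\pm1$ and the rest vanish. The inequality $|a-b|^p\le2^{p-1}(|a|^p+|b|^p)$ and the product rule now give
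\begin{align}
\E|\Delta|^p&\le 2^{p-1}\sum_{S\in\cC}\E|\xi_S|\cdot\E|u_S|^p\le 2^{p-1}\,\bar w\,\nu^{(p)}_{x^*},\label{moment}\\
\E\Delta&=\sum_{S\in\cC}\E\xi_S\cdot\vme(S)=H[\vme].\label{mean}
\end{align}
Thus $\EE_K$ is the centered mean of $K$ independent copies of the integrable variable $\Delta$. It tends to zero in $L^1(\PP)$ by Lemma \ref{lln}$(b)$. The last assertion follows from Lemma \ref{lln}$(a)$ together with \eqref{tonelli} and \eqref{moment} for $p=2$.
\end{proof}

\begin{remark}\label{sharp}
The constant $2^{p-1}$ in \eqref{bound} cannot be lowered. Let $n=1$, where the three explainers coincide and $\bar w=1$. Take $f(x)=x$, $\PP(X=1)=\varepsilon>0$ and $\PP(X=-1)=1-\varepsilon$. At the atom $x^*=1$ we have $\nu^{(p)}_{x^*}=2$ and $\E|\Delta|^p=2^p(1-\varepsilon)$. The ratio of the two sides of \eqref{bound} is therefore $1-\varepsilon$.
\end{remark}

\begin{remark}
The variants noted in \cite{KMFR} need no further argument. The hypothesis on $f$ was used only to make the middle sum in \eqref{tonelli} finite. For quotient game values, finiteness of that sum is exactly the weaker condition denoted there by $f\in L^p(\tilde P_{X,\cP})$. For the empirical marginal game, take $P_X$ to be the empirical law of the background dataset. Then $\nu^{(p)}_{x^*}$ is a finite sum of real numbers, so the conclusions hold at every $x^*\in\R^n$.
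\end{remark}

\subsection{Two-step and accelerated sampling for Shapley values}

The form \eqref{value} entered the proof only through the size of the coefficients $\xi_S$, so other coefficients may be used.

\begin{corollary}\label{general}
Let $(\Lambda,w)$ be a finite probability space and let $\cC$ consist of all subsets of $N$. Suppose the functions $\xi_S:\Lambda\to\R$ satisfy $\sum_S|\xi_S|\le L$. Define $\Delta$ by \eqref{separate} and put $H[v]:=\sum_S\E\xi_S\cdot v(S)$. Then Theorem \ref{main} holds with $2^{p-1}\bar w$ replaced by $L^{p-1}\max_S\E|\xi_S|$, and with $2\bar w$ replaced by $L\max_S\E|\xi_S|$.
\end{corollary}

\begin{proof}
H\"older's inequality gives $|\Delta|^p\le L^{p-1}\sum_S|\xi_S|\,|u_S|^p$. Use this to obtain the analogue of \eqref{moment}. The rest of the proof is unchanged.
\end{proof}

For example, let $i\in S_j$ with $|S_j|\ge2$. The two-step algorithm of \cite[\S 3.4]{KMFR} draws $T\subseteq S_j\setminus\{i\}$ and $A\subseteq M\setminus\{j\}$ with Shapley weights, and averages
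\[
u_{T\cup\{i\}}-u_T+|S_j|^{-1}\big(u_{Q_A\cup S_j}-u_{Q_A}-u_{S_j}\big).
\]
Corollary \ref{general} applies with $L=2+3/|S_j|$. Writing $\varphi$ for the Shapley value and $v^{\cP}(A)=v(Q_A)$, we get $H[v]=\varphi_i[S_j,v]+|S_j|^{-1}(\varphi_j[M,v^{\cP}]-v(S_j))$, which is the two-step Shapley formula used there.

The accelerated algorithm of \cite[\S 4]{KMFR} draws a set $R\subsetneq N$ of size $r$ with probability $r!(n-r)!/(n\cdot n!)$, and averages $\frac{n}{n-r}(u_{R\cup\{i\}}-u_R)$. Here $L=2n$. Sets containing $i$ contribute nothing, and every other set has total weight $r!(n-r-1)!/n!$. Hence $H[v]=\varphi_i[N,v]$.

\appendix
\section*{Appendix}
\section{Convergence of sample means}\label{app}

The following facts are classical, and \cite{KMFR} likewise relies on the variance formula and the weak law of large numbers. We include the usual truncation proof for completeness.

\begin{lemma}\label{lln}
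Let $Y,Y_1,Y_2,\dots$ be independent, identically distributed and integrable, and put $e_K:=K^{-1}\sum_{k=1}^K(Y_k-\E Y)$.
\begin{itemize}
\item[$(a)$] If $\E Y^2<\infty$, then $\E e_K^2=\mathrm{Var}(Y)/K\le\E Y^2/K$.
\item[$(b)$] In all cases $\E|e_K|\to0$, and so $e_K\to0$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
For $(a)$, expand the square; the cross terms have mean zero by independence. For $(b)$, split each $Y_k$ as $Y_k\one\{|Y_k|\le c\}+Y_k\one\{|Y_k|>c\}$. Apply $(a)$ and the Cauchy--Schwarz inequality to the first parts, and the triangle inequality to the second. This gives
\[
\E|e_K|\le cK^{-1/2}+2\,\E\big[|Y|\,\one\{|Y|>c\}\big].
\]
With $c=K^{1/4}$ both terms tend to zero, the second by dominated convergence. Markov's inequality gives convergence in probability.
\end{proof}

\end{document}
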